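# On a variable metric Levenberg–Marquardt method for computing the posterior in nonlinear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonlinear ill-posed equations $F(x)=y$ in Hilbert spaces, with Gaussian white noise of level $\delta$ and a solution drawn from a prior. We assume that $F$ is injective and satisfies, locally, the range condition $F'(x)=Q(x,z)F'(z)$, $\|I-Q(x,z)\|\le K_0\|x-z\|$. The prior has a density with respect to a nondegenerate Gaussian measure with covariance $\Sigma$. If $\Sigma^{1/2}$ is of trace class, we prove that the posterior approaches the Gaussian posterior of the problem linearized at the exact solution. The convergence is in total variation, on average over the prior and the noise. The posterior is approximated in the same sense by $O(|\log\delta|)$ steps of a Levenberg–Marquardt iteration with a Kalman update of the metric, run from a number of fixed starting points that may grow arbitrarily slowly. No stability estimate, source condition or good initial guess is required. For every $\Sigma$ that violates the trace condition, both conclusions fail for some $F$ in this class. The first also fails if the range condition is replaced by the tangential cone condition.

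**Mathematics Subject Classification** 65J15 · 65J20 · 62F15 · 62G20

## 1 Introduction

Let $X$ and $Y$ be real separable Hilbert spaces, let $D\subset X$ be open, and let $F:D\to Y$ be Fréchet differentiable. We are concerned with an ill-posed equation

$$F(x)=y \tag{1.1}$$

whose solution $x^\dagger$ has to be recovered from noisy data $y^\delta$. The Levenberg–Marquardt method does this by the iteration

$$x_{k+1}=x_k-F'(x_k)^*\big(\alpha_kI+F'(x_k)F'(x_k)^*\big)^{-1}\big(F(x_k)-y^\delta\big). \tag{1.2}$$

Hanke [8,9] analyzed it for adaptively chosen $\alpha_k$. Jin [15] treated the a priori choice $\alpha_k=\alpha_0r^k$ under the range condition

$$F'(x)=Q(x,z)F'(z),\qquad \|I-Q(x,z)\|\le K_0\|x-z\|, \tag{1.3}$$

which goes back to [10]. For deterministic noise, a close initial guess and a small Hölder source of exponent at most $1/2$, he showed that $O(|\log\delta|)$ steps give an error of optimal order; see also [12].

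Thus, near the solution and up to constants, the nonlinear problem is no harder than its linearization. We ask whether this is true exactly. Can logarithmically many linearizations extract all the information in the data, including the size and shape of the remaining uncertainty?

The question has a precise meaning in the Bayesian setting [25]. There $x^\dagger$ is drawn from a prior $\Pi$, and

$$y^\delta=F(x^\dagger)+\delta\zeta \tag{1.4}$$

with an independent Gaussian white noise $\zeta$ on $Y$. All the information is contained in the posterior $\Pi^\delta$, the conditional law of $x^\dagger$ given $y^\delta$. In large computations it is commonly replaced by a Gaussian measure obtained by linearization.

This replacement is well understood in finite dimensions [11,23]. Bounds in terms of an effective dimension are given in [17,24]. In particular, [17] obtains dimension-free total variation bounds for generalized linear problems with polynomially decaying singular values and a prior that is diagonal in the singular basis. For nonlinear ill-posed problems in infinite dimensions, Bernstein–von Mises theorems are known for smooth functionals and in weak topologies [18,19]. Stronger approximations have recently been obtained when the forward map is a differential operator [7]. Log-concave approximations and sampling in polynomially many steps are established in [4,20,26], using quantitative stability estimates, truncated smooth priors and, for sampling, an initial point in a shrinking neighborhood of the solution. To our knowledge, none of the existing results gives a total variation approximation in infinite dimensions for an arbitrary degree of ill-posedness.

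We show that (1.3) yields such a result. Suppose that $F$ is injective and satisfies (1.3) locally, and that $\Pi$ has a density with respect to a nondegenerate Gaussian measure $N(m,\Sigma)$ with

$$\operatorname{tr}\Sigma^{1/2}<\infty . \tag{1.5}$$

Then the expected total variation distance between $\Pi^\delta$ and the Gaussian posterior of the linearized problem tends to zero. Moreover, any prescribed accuracy is reached, for small $\delta$, by a fixed number of runs of a variable metric version of (1.2), each with $O(|\log\delta|)$ steps. No relation between $\Sigma$ and the smoothing properties of $F$ is assumed. We also prove that (1.5) is necessary for these conclusions to hold for all such $F$.

Our statements are averages over $x^\dagger\sim\Pi$, so they do not contain the results of [18–20] for a fixed solution. They count linearized problems rather than arithmetic operations, and the limits come without rates.

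The iteration is an extended Kalman filter. Its relation to (1.2) and to tempering is known [6,13,14], and its small noise behavior in finite dimensions was studied in [22]. Weighting several filters by their likelihoods is the idea of [1], and we embed the data in a Brownian path as in stochastic localization [5]. The new ingredient is an estimate for the sum of *all* linearization errors, each measured against the noise of its own step. This sum is controlled by the decrease of the trace of the square root of the covariance, and so it stays bounded as $\delta\to0$.

Section 2 describes the method and states the results. Sections 3–5 lead to the estimate just mentioned. The four theorems are proved in Sects. 6–9, and Sect. 10 gives two examples.

## 2 Main results

Fix $\alpha_0>0$ and $0<r<1$, and put

$$\alpha_k=\alpha_0r^k,\qquad \sigma_k=\sum_{j<k}\alpha_j^{-1}. \tag{2.1}$$

Let $k_\delta$ be the first integer with $\sigma_{k_\delta}\ge\delta^{-2}$, so that $k_\delta=O(1+|\log\delta|)$. We enlarge the last parameter $\alpha_{k_\delta-1}$ to achieve $\sum_{k<k_\delta}\alpha_k^{-1}=\delta^{-2}$. With independent, artificially generated white noises $\zeta_k$, we split the data into

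$$y_k=y^\delta+\alpha_k^{1/2}\zeta_k-\delta^2\sum_{j<k_\delta}\alpha_j^{-1/2}\zeta_j,\qquad 0\le k<k_\delta. \tag{2.2}$$

Computing covariances shows that the variables $\alpha_k^{-1/2}(y_k-F(x^\dagger))$ are independent white noises. Moreover, $y^\delta=\delta^2\sum_k\alpha_k^{-1}y_k$.

A *start* consists of a closed set $S$ of $X$ contained in $D$, a point $x_0\in S$, and a nonnegative trace class operator $C_0$. With $A_k:=F'(x_k)$ the method reads

$$x_{k+1}=x_k-C_kA_k^*(\alpha_kI+A_kC_kA_k^*)^{-1}\big(F(x_k)-y_k\big), \tag{2.3}$$

$$C_{k+1}=C_k-C_kA_k^*(\alpha_kI+A_kC_kA_k^*)^{-1}A_kC_k . \tag{2.4}$$

Thus (2.3) is the step (1.2) for the datum $y_k$ and the norm $\|C_k^{-1/2}\cdot\|$. The output is the Gaussian measure

$$G^\delta:=N(x_{k_\delta},C_{k_\delta}).$$

The run is abandoned if $x_k\notin S$ for some $k<k_\delta$.

We write $d(\mu,\nu)$ for half the total variation norm of $\mu-\nu$. For probability measures this equals $\sup_B|\mu(B)-\nu(B)|$. For an abandoned run we set $d(\Pi^\delta,G^\delta):=1$. Expectations are taken over $x^\dagger\sim\Pi$ and all the noises. We denote open balls by $B_\rho(z)$ and put

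$$\Lambda(C):=\operatorname{tr}C^{1/2}.$$

The first result concerns a single run and is uniform in the noise level.

**Theorem 1** *Let (1.3) hold for all $x,z\in B_{2\rho}(x_0)\subset D$, with $K_0\rho\le1$. Let $B_\rho(x_0)\subset S$, $\Lambda(C_0)<\infty$ and $\|F'(x_0)C_0^{1/2}\|\le\alpha_0^{1/2}$. If $\Pi$ is $N(x_0,C_0)$ conditioned on $D$, then for every $\delta>0$*

$$\mathbb E\,d(\Pi^\delta,G^\delta)\le c\,\big(K_0\Lambda(C_0)+\rho^{-2}\operatorname{tr}C_0\big), \tag{2.5}$$

*where $c$ depends only on $r$.*

The next two theorems need no smallness condition. Let $\gamma=N(m,\Sigma)$, where $\Sigma\phi_l=s_l^2\phi_l$ with $s_l>0$ and an orthonormal basis $\{\phi_l\}$ of $X$. We assume:

**(A)** $F$ is injective, and each point of $D$ has a neighborhood on which (1.3) holds with some constant $K_0$.

**(B)** $\Lambda(\Sigma)=\sum_ls_l<\infty$, $\Pi$ is absolutely continuous with respect to $\gamma$, and $\Pi(D)=1$.

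We use the following countable family of starts, which does not depend on the data:

- $x_0\in D$, and $x_0-m$ is a finite rational combination of the $\phi_l$;
- $C_0\phi_l=\min\{s_l,1/n\}^2\phi_l$ for some $n\in\mathbb N$;
- $S$ is the closed ball about $x_0$ of radius $\frac12\min\{1,\operatorname{dist}(x_0,X\setminus D)\}$.

Enumerate them in any order by $i=1,2,\dots$. With $L_k(x):=F(x_k)+A_k(x-x_k)$, the *evidence* of a run is

$$\mathcal E=\int\exp\Big(\sum_{k<k_\delta}\alpha_k^{-1}\big[(L_k(x),y_k)-\tfrac12\|L_k(x)\|^2\big]\Big)\,N(x_0,C_0)(dx), \tag{2.6}$$

and $\mathcal E:=0$ if the run is abandoned. This is an explicit Gaussian integral and requires no further evaluation of $F$. We run the first $M_\delta$ starts with the same data (2.2). We let $G_*^\delta$ be the output of the first run that maximizes $2^{-i}\mathcal E^i$.

**Theorem 2** *Assume (A) and (B). For each $\varepsilon>0$ there is an integer $M$, independent of $\delta$, such that*

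$$\limsup_{\delta\to0}\mathbb E\,d(\Pi^\delta,G_*^\delta)\le\varepsilon$$

*whenever $M_\delta\ge M$. In particular, $\mathbb E\,d(\Pi^\delta,G_*^\delta)\to0$ if $M_\delta\to\infty$, however slowly.*

In the present setting this turns optimality of order into exact asymptotic optimality.

**Corollary 1** *Assume (A), (B) and $M_\delta\to\infty$. Let $x_*^\delta$ be the mean of $G_*^\delta$, or $m$ if all runs are abandoned. Then, uniformly over all estimators $\hat x$ and all closed convex symmetric sets $U\subset X$,*

$$\mathbb P(x^\dagger-x_*^\delta\in U)\ge\mathbb P(x^\dagger-\hat x\in U)-o(1)\qquad\text{as }\delta\to0.$$

*Proof* Anderson's inequality [3] gives $G_*^\delta(\hat x+U)\le G_*^\delta(x_*^\delta+U)$. Replacing $G_*^\delta$ by $\Pi^\delta$ costs at most $2d(\Pi^\delta,G_*^\delta)$. Now take expectations. □

Next we identify the limit. Let $T:=F'(x^\dagger)$. Let $G^\delta_{\rm lin}$ be the posterior for the prior $\gamma$, the data $y^\delta$ and the affine operator $x\mapsto F(x^\dagger)+T(x-x^\dagger)$. It is Gaussian, with covariance $(\Sigma^{-1}+\delta^{-2}T^*T)^{-1}$ and mean

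$$m+\Sigma T^*(\delta^2I+T\Sigma T^*)^{-1}\big(T(x^\dagger-m)+\delta\zeta\big).$$

**Theorem 3** *Under (A) and (B), $\ \mathbb E\,d(\Pi^\delta,G^\delta_{\rm lin})\to0$ as $\delta\to0$.*

The last theorem shows that the trace condition is exact, and that the cone condition of [8] cannot take the place of (1.3).

**Theorem 4** *Let $X=Y$ be infinite dimensional, and let $\Sigma$ be injective and of trace class.*

*(i) Suppose that $\Lambda(\Sigma)=\infty$, and let $K_0>0$ and $\Pi=\gamma$. There are an injective quadratic polynomial $F$ satisfying (1.3) on all of $X$, and a sequence $\delta_j\to0$, such that*

$$\mathbb E\,d(\Pi^{\delta_j},G_{\rm lin}^{\delta_j})\to1\qquad\text{and}\qquad\mathbb E\,d(\Pi^{\delta_j},G^{\delta_j})\to1 .$$

*The second limit holds for every start in which $x_0$ and $C_0$ differ from $m$ and $\Sigma$ in finitely many coordinates. If moreover $S=X$, then $\|x_{k_{\delta_j}}\|\to\infty$ in probability.*

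*(ii) Whatever the decay of $s_l$, there is an injective smooth $F$ on an open convex set $D$ with*

$$\|F(x)-F(z)-F'(z)(x-z)\|\le\|x-z\|\,\|F(x)-F(z)\|,\qquad x,z\in D, \tag{2.7}$$

*such that $\mathbb E\,d(\Pi^{\delta_j},G^{\delta_j}_{\rm lin})\to1$ for $\Pi=\gamma(\,\cdot\mid D)$ and some $\delta_j\to0$.*

Theorem 4 concerns these particular Gaussian measures. It does not exclude other Gaussian approximations.

Below, $a\lesssim b$ means $a\le cb$ with $c$ depending only on $r$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The argument runs as follows.

- We bound the Taylor remainder of $F$ at a Gaussian displacement, with no dimension factor (Sect. 3).
- We introduce an auxiliary model in which the data are generated by the linearizations $L_k$ themselves. For this model the method is exact (Sect. 4).
- We sum the remainders in the auxiliary model (Sect. 5). The sum bounds its relative entropy with respect to a localized version of the true model, which gives Theorem 1.
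- Without smallness, finiteness of the sum still gives absolute continuity. Since exact data determine $x^\dagger$, the two posteriors then merge, which leads to Theorems 2 and 3.

## 3 Preliminary estimates

In Lemmas 1 and 2 and Proposition 1 we assume that (1.3) holds on $B_\rho(z)$ with $K_0\rho\le1$, and we write $A:=F'(z)$.

**Lemma 1** *For $x,x'\in B_\rho(z)$ and $v\in X$,*

$$\|(F'(x)-F'(x'))v\|\le2K_0\min\big\{\|x-x'\|\,\|Av\|,\ \|A(x-x')\|\,\|v\|\big\}. \tag{3.1}$$

*Proof* The first bound follows from (1.3) and $\|F'(x')v\|\le2\|Av\|$. For the second, let $x^s=x'+s(x-x')$. For small $\epsilon>0$,

$$F(x+\epsilon v)-F(x)-F(x'+\epsilon v)+F(x')=\int_0^1\big(F'(x^s+\epsilon v)-F'(x^s)\big)(x-x')\,ds .$$

By the first bound, the right side has norm at most $2K_0\epsilon\|v\|\|A(x-x')\|$. Divide by $\epsilon$ and let $\epsilon\to0$. □

Let $h\sim N(0,C)$ with $\Lambda(C)<\infty$. Write $h=\sum_l\xi_lv_l$, where the $\xi_l$ are independent standard normal variables and $v_l=C^{1/2}\psi_l$ for an orthonormal eigenbasis $\{\psi_l\}$ of $C$. Set

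$$a_l=\|v_l\|,\qquad b_l=\|Av_l\|,\qquad\beta=\sum_la_lb_l,\qquad\chi=1_{\{\|h\|<\rho\}} .$$

Since $\sum_la_lb_l^2=\operatorname{tr}(AC^{3/2}A^*)$, the Cauchy–Schwarz inequality gives

$$\beta^2\le\Lambda(C)\operatorname{tr}(AC^{3/2}A^*)\le\Lambda(C)^2\|AC^{1/2}\|^2 . \tag{3.2}$$

The $v_l$ are orthogonal. Hence $\chi$ is even in each $\xi_l$, and deleting terms from $h$ does not increase its norm. The next lemma is a localized finite difference form of the $L^2$ estimate for the Gaussian divergence [21].

**Lemma 2** *Let $\Phi_l$ map $B_\rho(0)$ into a Hilbert space, with Lipschitz constant at most $\kappa b_l$. Then for every $N$*

$$\mathbb E\,\chi\Big\|\sum_{l\le N}\xi_l\Phi_l(h)\Big\|^2\le10\kappa^2\beta^2+4\,\mathbb E\,\chi\sum_l\|\Phi_l(h)\|^2 .$$

*Proof* Put $h^l=h-\xi_lv_l$ and $h^{ln}=h-\xi_lv_l-\xi_nv_n$. On $\{\chi=1\}$, replacing each $\Phi_l(h)$ by $\Phi_l(h^l)$ changes the sum by at most $\kappa\sum_l\xi_l^2a_lb_l$. This variable has second moment at most $3\kappa^2\beta^2$.

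We expand the square of the new sum. For $l\ne n$,

$$\mathbb E\,\chi\xi_l\xi_n\big(\Phi_l(h^l),\Phi_n(h^n)\big)=\mathbb E\,\chi\xi_l\xi_n\big(\Phi_l(h^l)-\Phi_l(h^{ln}),\ \Phi_n(h^n)-\Phi_n(h^{ln})\big),$$

because each added term is odd in $\xi_l$ or in $\xi_n$. The right side is at most $\kappa^2a_lb_la_nb_n$.

For the diagonal terms note that, given $h^l$, the function $\chi$ is nonincreasing in $\xi_l^2$. Thus $\mathbb E[\chi\xi_l^2\mid h^l]\le\mathbb E[\chi\mid h^l]$, and

$$\mathbb E\,\chi\xi_l^2\|\Phi_l(h^l)\|^2\le\mathbb E\,\chi\|\Phi_l(h^l)\|^2\le2\,\mathbb E\,\chi\|\Phi_l(h)\|^2+2\kappa^2a_l^2b_l^2 .$$

The new sum, multiplied by $\chi$, therefore has second moment at most $2\kappa^2\beta^2+2\mathbb E\chi\sum_l\|\Phi_l(h)\|^2$. The claim follows. □

**Proposition 1** *Let $E(h):=F'(z+h)-A$. Then*

$$\mathbb E\,\chi\Big(\|E(h)C^{1/2}\|_2^2+\|E(h)h\|^2+\|F(z+h)-F(z)-Ah\|^2\Big)\lesssim K_0^2\beta^2, \tag{3.3}$$

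$$\mathbb E\,\chi\|C^{1/2}E(h)^*Ah\|^2\lesssim K_0^2\beta^2\|AC^{1/2}\|^2 . \tag{3.4}$$

*Proof* Fix $l$ and split $h=h'+h''$, where $h'$ collects the terms $\xi_nv_n$ with $a_nb_l\le a_lb_n$. Apply the first bound in (3.1) between $z$ and $z+h'$, and the second between $z+h'$ and $z+h$. On $\{\chi=1\}$ this gives

$$\|E(h)v_l\|\le2K_0\big(b_l\|h'\|+a_l\|Ah''\|\big).$$

Consequently

$$\mathbb E\,\chi\|E(h)v_l\|^2\le8K_0^2\sum_n\min\{a_nb_l,a_lb_n\}^2\le8K_0^2a_lb_l\,\beta .$$

Summing over $l$ bounds the first term in (3.3).

For the second term use Lemma 2 with $\Phi_l(h)=E(h)v_l$ and $\kappa=2K_0$, and let $N\to\infty$ by Fatou's lemma. Applied to $sh$ with $0<s\le1$, this bound gives $\mathbb E\chi\|E(sh)h\|^2\lesssim s^2K_0^2\beta^2$. Since $F(z+h)-F(z)-Ah=\int_0^1E(sh)h\,ds$, the third term is bounded as well.

For (3.4) take $\Phi_l(h)=C^{1/2}E(h)^*Av_l$. By (3.1) we may choose $\kappa=2K_0\|AC^{1/2}\|$. Moreover,

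$$\sum_l\|\Phi_l(h)\|^2\le\|E(h)C^{1/2}\|_2^2\,\|AC^{1/2}\|^2 .$$

Lemma 2, Fatou's lemma and (3.3) complete the proof. □

The trace that appears in (3.2) is dissipated by the update of the metric.

**Lemma 3** *If $\Lambda(C_k)<\infty$, the update (2.4) satisfies $0\le C_{k+1}\le C_k$, $\|A_kC_{k+1}^{1/2}\|^2\le\alpha_k$ and*

$$\operatorname{tr}(A_kC_k^{3/2}A_k^*)\le2\big(\alpha_k+\|A_kC_k^{1/2}\|^2\big)\big(\Lambda(C_k)-\Lambda(C_{k+1})\big). \tag{3.5}$$

*Proof* With $Z=A_kC_k^{1/2}$ we have $C_{k+1}=\alpha_kC_k^{1/2}(\alpha_kI+Z^*Z)^{-1}C_k^{1/2}$, which gives the first two claims. Use the above notation for $C=C_k$ and $A=A_k$. By (2.4),

$$\|C_{k+1}^{1/2}\psi_l\|^2=a_l^2\Big(1-\big((\alpha_kI+ZZ^*)^{-1}Av_l,Av_l\big)\Big)\le a_l^2\Big(1-\frac{b_l^2}{\alpha_k+\|Z\|^2}\Big).$$

Now use $\Lambda(C_{k+1})\le\sum_l\|C_{k+1}^{1/2}\psi_l\|$ and $\sqrt{1-s}\le1-s/2$. □

## 4 Justification of the method

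We first place all noise levels on one probability space. Let $W_t$ be a cylindrical Brownian motion on $Y$, that is, a sequence of independent Brownian motions indexed by an orthonormal basis. Its pairings with elements of $Y$ and its images under Hilbert–Schmidt operators are defined by almost surely convergent series. The same convention gives a meaning to (2.3) and (2.6).

We work on the space of pairs $(x^\dagger,V)$, where $V=(V_t)_{t\ge0}$ is a path. Let $\mathcal F_t$ be generated by $(V_s)_{s\le t}$, and $\mathcal G_t$ by $\mathcal F_t$ and $x^\dagger$. The *true model* $\mathbb P$ is

$$x^\dagger\sim\Pi,\qquad V_t=tF(x^\dagger)+W_t ,$$

with $W$ independent of $x^\dagger$. Given $x^\dagger=x$, the Cameron–Martin formula shows that the path has density

$$p_t(x)=\exp\big((F(x),V_t)-\tfrac t2\|F(x)\|^2\big)$$

on $\mathcal F_t$ with respect to Wiener measure. Hence the conditional law $\Pi_t$ of $x^\dagger$ given $\mathcal F_t$ depends on $V_t$ only.

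Fix a start. Run (2.3)–(2.4) for all $k\ge0$, with the unmodified parameters (2.1) and with $y_k=\alpha_k(V_{\sigma_{k+1}}-V_{\sigma_k})$. If $x_k\notin S$, put $A_k=0$ and $L_k=0$, and keep $x_k$ and $C_k$ unchanged from then on.

For $\sigma_k<t\le\sigma_{k+1}$ and $j\le k$, let $\tau_j$ be the length of $[\sigma_j,\min\{\sigma_{j+1},t\}]$, and let $\Delta_j$ denote the increment over this interval. Then

$$t\lesssim\alpha_k^{-1},\qquad\tau_j\le\alpha_j^{-1},\qquad\tau_j/t\lesssim r^{k-j}. \tag{4.1}$$

Let $G_t=N(x(t),C(t))$ result from one step from $(x_k,C_k)$ with parameter $1/\tau_k$ and datum $\Delta_kV/\tau_k$. Put $\Omega_t=\{x_k\in S\}$. These events belong to $\mathcal F_t$ and decrease to an event $\Omega_\infty$.

For $t=\delta^{-2}$, the variables $x^\dagger$ and $\Delta_jV/\tau_j$ have under $\mathbb P$ the joint law of $x^\dagger$ and the $y_j$ in (2.2). It therefore suffices to prove the theorems for $\Pi_t$ and $G_t$, a run being abandoned outside $\Omega_t$.

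The *auxiliary model* $\mathbb Q$ is defined recursively by

$$x^\dagger\sim N(x_0,C_0),\qquad dV_t=L_k(x^\dagger)\,dt+dW_t\quad\text{for }\sigma_k<t\le\sigma_{k+1}, \tag{4.2}$$

again with a Brownian motion $W$ independent of $x^\dagger$.

**Lemma 4** *Under $\mathbb Q$, the conditional law of $x^\dagger$ given $\mathcal F_t$ is $G_t$. In particular, $\{x_k\}$ is a martingale with $\mathbb E_{\mathbb Q}\|x_k-x_0\|^2\le\operatorname{tr}C_0$. The evidence $\mathcal E_t$ is the density of $1_{\Omega_t}\mathbb Q$ on $\mathcal F_t$ with respect to Wiener measure.*

*Proof* The coefficients of $L_j$ are $\mathcal F_{\sigma_j}$-measurable. Applying the Cameron–Martin formula on successive intervals, we find that given $x^\dagger=x$ the path has density

$$q_t(x)=\prod_{j\le k}\exp\big((L_j(x),\Delta_jV)-\tfrac{\tau_j}2\|L_j(x)\|^2\big).$$

Each factor is the likelihood of an affine observation with noise variance $1/\tau_j$. Conditioning a Gaussian measure on such an observation is the update (2.3)–(2.4). This proves the first claim, and the second follows. Integrating $q_t$ against $N(x_0,C_0)$ gives (2.6). □

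We shall pass from joint laws to posteriors as follows. Let $\mu,\nu$ be finite measures on $\mathcal G_t$, and let $\mu_t,\nu_t$ be the corresponding conditional laws of $x^\dagger$ given $\mathcal F_t$. Then

$$\int d(\mu_t,\nu_t)\,d\mu\le2\,d(\mu,\nu). \tag{4.3}$$

Indeed, let $\tilde\nu$ combine the marginal of $\mu$ on $\mathcal F_t$ with the kernel $\nu_t$. The left side equals $d(\mu,\tilde\nu)$, and $d(\tilde\nu,\nu)\le d(\mu,\nu)$.

## 5 A crucial inequality

Call $B=B_\rho(z)$ *admissible* if (1.3) holds on $B_{2\rho}(z)\subset D$ with $K_0\rho\le1$. If $x_{k-1},x_k\in B\cap S$, then $\|Q(x_k,x_{k-1})\|\le3$, and Lemma 3 gives

$$\|A_kC_k^{1/2}\|^2\le9\alpha_k/r . \tag{5.1}$$

This is where the geometric decay of $\alpha_k$ enters.

Let $H_k$ be the event that $x_k\in B\cap S$, that (5.1) holds, and that $\|x^\dagger-x_k\|<\rho$. For $x^\dagger\in D$ put

$$u_k:=F(x^\dagger)-L_k(x^\dagger),\qquad\varepsilon_k^2:=\alpha_k^{-1}\Big(\|u_k\|^2+\|(T-A_k)C_k^{1/2}\|_2^2\Big).$$

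**Proposition 2** *For every start with $\Lambda(C_0)<\infty$ and every admissible ball,*

$$\sum_{k=0}^\infty\mathbb E_{\mathbb Q}\big[1_{H_k}\varepsilon_k^2\big]\lesssim K_0^2\Lambda(C_0)^2 .$$

*Proof* The first two conditions in the definition of $H_k$ are $\mathcal F_{\sigma_k}$-measurable. By Lemma 4, the conditional law of $h=x^\dagger-x_k$ given $\mathcal F_{\sigma_k}$ is $N(0,C_k)$. We apply (3.3) on $B_\rho(x_k)$, followed by (3.2), (3.5) and (5.1), and obtain

$$\mathbb E_{\mathbb Q}\big[1_{H_k}\varepsilon_k^2\mid\mathcal F_{\sigma_k}\big]\lesssim K_0^2\Lambda(C_0)\big(\Lambda(C_k)-\Lambda(C_{k+1})\big).$$

The right side is nonnegative, and its sum over $k$ telescopes. □

## 6 Proof of Theorem 1

Let $\omega:=K_0\Lambda(C_0)+\rho^{-2}\operatorname{tr}C_0$. We prove the stronger statement that, on $\mathcal G_\infty$,

$$d(\mathbb P,\mathbb Q)+\mathbb Q(\Omega_\infty^c)\lesssim\omega . \tag{6.1}$$

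Let $k^*$ be the first $k$ for which $\|x_k-x_0\|\ge\rho$ or $\|x^\dagger-x_k\|\ge\rho$. By Lemma 4 and the inequalities of Chebyshev and Doob,

$$\mathbb Q(k^*<\infty)\le\mathbb Q\big(\|x^\dagger-x_0\|\ge\tfrac\rho2\big)+\mathbb Q\big(\sup_k\|x_k-x_0\|\ge\tfrac\rho2\big)\le8\rho^{-2}\operatorname{tr}C_0 . \tag{6.2}$$

This also bounds $\mathbb Q(\Omega_\infty^c)$. For the admissible ball $B_\rho(x_0)$ we have $\{k<k^*\}\subset H_k$. Here (5.1) holds for $k=0$ by the scaling assumption.

Define $\mathbb P'$ by (4.2), but with the drift $F(x^\dagger)$ in place of $L_k(x^\dagger)$ as long as $k<k^*$. On each $\mathcal G_{\sigma_n}$, the relative entropy of $\mathbb Q$ with respect to $\mathbb P'$ is

$$\frac12\sum_{k<n}\alpha_k^{-1}\mathbb E_{\mathbb Q}\big[1_{\{k<k^*\}}\|u_k\|^2\big]\lesssim K_0^2\Lambda(C_0)^2$$

by Proposition 2. Pinsker's inequality gives $d(\mathbb P',\mathbb Q)\lesssim\omega$ on $\mathcal G_{\sigma_n}$.

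Let $n\ge1$. On the event $\{k^*\ge n\}$ we have $x^\dagger\in D$, and there the restrictions to $\mathcal G_{\sigma_n}$ satisfy $\mathbb P'=N(x_0,C_0)(D)\,\mathbb P\le\mathbb P$. Hence, on $\mathcal G_{\sigma_n}$,

$$d(\mathbb P',\mathbb P)\le\mathbb P'(k^*<n)\le\mathbb Q(k^*<\infty)+d(\mathbb P',\mathbb Q)\lesssim\omega .$$

These bounds do not depend on $n$, which proves (6.1). Finally, by Lemma 4 and (4.3), the left side of (2.5) is at most

$$2d(\mathbb P,\mathbb Q)+\mathbb P(\Omega_t^c)\le3d(\mathbb P,\mathbb Q)+\mathbb Q(\Omega_\infty^c).$$

This proves Theorem 1. □

## 7 Proof of Theorem 2

In this section and the next we assume (A) and (B), and use the countable family of starts from Sect. 2. For each of them $C_0\le\Sigma$ and $N(x_0,C_0)$ is equivalent to $\gamma$. The logarithm of the density is a quadratic polynomial in finitely many coordinates.

Let $\mathbb P_0$ and $\Pi_t^0$ be the true model and its posterior for the prior $\gamma(\,\cdot\mid D)$. Then $\mathbb P\ll\mathbb P_0$. We fix a countable cover of $D$ by admissible balls.

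**Lemma 5** *For each start the following holds $\mathbb Q$-almost surely on $\Omega_\infty$: $x_k\to x^\dagger\in D$, $\Lambda(C_k)\to0$ and $\sum_k\varepsilon_k^2<\infty$. For any ball of the cover that contains $x^\dagger$, the event $H_k$ occurs for all large $k$. Moreover,*

$$\mathbb E_{\mathbb Q}\big[1_{\Omega_t}\|x^\dagger-x(t)\|^2\big]\to0\qquad\text{as }t\to\infty. \tag{7.1}$$

*Proof* The martingale $x_k$ converges almost surely to some $x_\infty$, and $x_\infty\in S\subset D$ on $\Omega_\infty$. On that event (5.1) holds for all large $k$, and (1.3) gives $\|F'(x_\infty)C_k^{1/2}\|\to0$.

The operator $F'(x_\infty)$ is injective. Otherwise (1.3) would make $F$ constant on a segment through $x_\infty$. Its adjoint thus has dense range, and so $C_k^{1/2}\to0$ strongly. Since $\|C_k^{1/2}\phi_l\|\le s_l$, dominated convergence yields

$$\Lambda(C_k)\le\sum_l\|C_k^{1/2}\phi_l\|\to0 .$$

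The expectation in (7.1) equals $\mathbb E_{\mathbb Q}[1_{\Omega_t}\operatorname{tr}C(t)]$, which therefore tends to zero. In particular $x_\infty=x^\dagger$ on $\Omega_\infty$, and the claim about $H_k$ follows. Proposition 2, applied to each ball of the cover, now gives $\sum_k\varepsilon_k^2<\infty$. □

The next proof uses the criterion for absolute continuity from [16]; we include the short argument. Superscripts $i$ refer to the $i$-th start.

**Lemma 6** *For each $i$ we have $1_{\Omega^i_\infty}\mathbb Q^i=\lambda^i\,\mathbb P_0$ with a density $\lambda^i$. Moreover, $\sup_i\lambda^i>0$ holds $\mathbb P_0$-almost surely.*

*Proof* Fix a start. Under $\mathbb Q$, on $\{x^\dagger\in D\}$,

$$\log\frac{p_{\sigma_n}(x^\dagger)}{q_{\sigma_n}(x^\dagger)}=\sum_{k<n}(u_k,\Delta_kW)-\frac12\sum_{k<n}\alpha_k^{-1}\|u_k\|^2 .$$

The first sum is a locally square integrable martingale with bracket $\sum_{k<n}\alpha_k^{-1}\|u_k\|^2$. By Lemma 5, both sums converge almost surely on $\Omega_\infty$.

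Let $\Omega^R$ be the part of $\Omega_\infty\cap\{x^\dagger\in D\}$ on which the density ratio of $\mathbb Q$ to $\mathbb P_0$ on $\mathcal G_{\sigma_n}$ is at most $R$ for all $n$. We have just shown that these sets exhaust $\Omega_\infty$ up to a $\mathbb Q$-null set. The inequality $\mathbb Q(U\cap\Omega^R)\le R\,\mathbb P_0(U)$ holds for $U\in\bigcup_n\mathcal G_{\sigma_n}$, and hence on $\mathcal G_\infty$. This proves the first claim.

Let $\mathcal N=\{\lambda^i=0\text{ for all }i\}$. For $x\in D$, let $f(x)$ be the probability of $\mathcal N$ in the true model with $x^\dagger=x$. Given $z\in D$, choose $\rho\le1/2$ such that (1.3) holds on $B_{4\rho}(z)\subset D$ with $K_0\rho\le1$. Let $C_0$ be the starting covariance with index $n$. By dominated convergence, $\Lambda(C_0)=\sum_l\min\{s_l,1/n\}\to0$. Hence the quantity $\omega=\omega_n$ of Sect. 6 tends to zero.

For large $n$, every start with this covariance and with $x_0\in B_{2\rho}(z)$ satisfies the conditions of Theorem 1. Since $\mathbb Q^i(\mathcal N\cap\Omega_\infty^i)=0$, the estimate (6.1), applied with the prior $N(x_0,C_0)$ conditioned on $D$, gives

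$$\int_{B_\rho(z)}f\,dN(x_0,C_0)\lesssim\omega_n . \tag{7.2}$$

By continuity in total variation, (7.2) extends to all $x_0\in B_{2\rho}(z)$ with $x_0-m$ in the linear span of the $\phi_l$. For $x_0\notin B_{2\rho}(z)$ it follows from Chebyshev's inequality.

Now $\Sigma-C_0$ is nonnegative and involves finitely many coordinates, and

$$\gamma=\int N(x_0,C_0)\,N(m,\Sigma-C_0)(dx_0).$$

Integrating (7.2) and letting $n\to\infty$ shows that $f=0$ $\gamma$-almost everywhere on $B_\rho(z)$. Countably many such balls cover $D$, so $\mathbb P_0(\mathcal N)=0$. □

The following is a version of the merging theorem of Blackwell and Dubins [2].

**Lemma 7** *Let $\lambda_t^i$ be the density of $1_{\Omega_t^i}\mathbb Q^i$ with respect to $\mathbb P_0$ on $\mathcal F_t$. As $t\to\infty$, we have $\lambda^i_t\to\lambda^i$ in $L^1(\mathbb P_0)$ and*

$$\mathbb E_{\mathbb P_0}\big[\lambda_t^i\,d(G_t^i,\Pi_t^0)\big]\to0,\qquad\mathbb E_{\mathbb P}\,d(\Pi_t,\Pi_t^0)\to0 . \tag{7.3}$$

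*Proof* Under $\mathbb P_0$ we have $V_t/t\to F(x^\dagger)$ in each coordinate. The injective continuous map $F$ has a Borel inverse by the Lusin–Souslin theorem. Hence $\mathcal G_\infty=\mathcal F_\infty$ up to $\mathbb P_0$-null sets, and $\tilde\lambda_t:=\mathbb E_{\mathbb P_0}[\lambda^i\mid\mathcal F_t]$ converges to $\lambda^i$ in $L^1(\mathbb P_0)$.

Since also $\mathbb Q^i(\Omega_t^i\setminus\Omega^i_\infty)\to0$, we obtain

$$d\big(1_{\Omega_t^i}\mathbb Q^i,\ \tilde\lambda_t\mathbb P_0\big)\to0 .$$

Restricting to $\mathcal F_t$ gives $\lambda_t^i\to\lambda^i$. The factors $1_{\Omega^i_t}$ and $\tilde\lambda_t$ are $\mathcal F_t$-measurable, so the two measures have the conditional laws $G_t^i$ and $\Pi_t^0$. Thus (4.3) gives the first limit in (7.3). The second follows in the same way from $\mathbb P\ll\mathbb P_0$. □

*Proof of Theorem 2* By Lemma 4, $\lambda_t^i$ equals $\mathcal E_t^i$ divided by a positive variable that does not depend on $i$. The selected run therefore maximizes $2^{-i}\lambda_t^i$. If at least $M$ starts are used, its output $G_{*,t}$ satisfies

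$$d(G_{*,t},\Pi_t^0)\,\max_{i\le M}2^{-i}\lambda_t^i\le\sum_{i=1}^\infty2^{-i}\lambda_t^i\,d(G_t^i,\Pi_t^0).$$

The right side tends to zero in $L^1(\mathbb P_0)$, by (7.3) and $\mathbb E_{\mathbb P_0}\lambda_t^i\le1$. The maximum on the left converges to $\max_{i\le M}2^{-i}\lambda^i$. Since $\mathbb P\ll\mathbb P_0$, both limits hold in $\mathbb P$-probability. With the second limit in (7.3) we conclude that

$$\limsup_{t\to\infty}\mathbb E_{\mathbb P}\,d(G_{*,t},\Pi_t)\le\mathbb P(\lambda^1=\dots=\lambda^M=0).$$

By Lemma 6, the right side tends to zero as $M\to\infty$. □

## 8 Proof of Theorem 3

Write $G_{{\rm lin},t}$ for the linearized posterior with data $V_t/t$. Fix a start and a ball $B=B_\rho(z)$ of the cover, and put $\Omega'=\Omega_\infty\cap\{x^\dagger\in B\}$. We shall show that

$$d(G_t,G_{{\rm lin},t})\to0\quad\text{in }\mathbb Q\text{-probability on }\Omega'. \tag{8.1}$$

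Together with (7.3), this gives $d(\Pi_t^0,G_{{\rm lin},t})\to0$ in measure with respect to each $\lambda^i\mathbb P_0$. By Lemma 6 the convergence then holds in $\mathbb P_0$-probability, and hence in $\mathbb P$-probability. The second limit in (7.3) finishes the proof. In the rest of this section, all limits are in $\mathbb Q$-probability on $\Omega'$.

*Step 1: the density.* Let $\sigma_k<t\le\sigma_{k+1}$, and abbreviate $\bar x=x(t)$, $C=C(t)$ and $e=x^\dagger-\bar x$. By Lemma 5, $e\to0$ and $\Lambda(C)\to0$. In the coordinates $x=\bar x+C^{1/2}\xi$, the measure $G_t$ is standard Gaussian. The density of $G_{{\rm lin},t}$ with respect to it is proportional to

$$\exp\big((g,\xi)-\tfrac12(R\xi,\xi)\big)$$

with a vector $g$ and a symmetric trace class operator $R$. If $\|R\|\le1/2$, the relative entropy of $G_t$ with respect to $G_{{\rm lin},t}$ is

$$\tfrac12\big[\operatorname{tr}R-\log\det(I+R)+((I+R)^{-1}g,g)\big]\le\|R\|_2^2+\|g\|^2 .$$

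So it suffices to show that $\|R\|_2\to0$ and $g\to0$.

The quadratic polynomial $P=\log(d\gamma/dN(x_0,C_0))$ contributes $C^{1/2}\nabla P(\bar x)$ to $g$ and $-C^{1/2}\nabla^2P\,C^{1/2}$ to $R$. Both tend to zero. Using $\Delta_jV=\tau_jL_j(x^\dagger)+\Delta_jW$, we find that the likelihoods contribute

$$R_0=\sum_{j\le k}\tau_jC^{1/2}(T^*T-A_j^*A_j)C^{1/2}$$

to $R$, and $g_1-g_2+g_3$ to $g$, where

$$g_1=\sum_{j\le k}C^{1/2}(T-A_j)^*\Delta_jW,\qquad g_2=\sum_{j\le k}\tau_jC^{1/2}T^*u_j,$$

$$g_3=\sum_{j\le k}\tau_jC^{1/2}(T^*T-A_j^*A_j)e .$$

Here $(T-A_j)^*\Delta_jW$ lies in the completion of $X$ under the norm $\|\Sigma^{1/2}\cdot\|$. Since $C\le\Sigma$, the operators $C^{1/2}$ are contractions from this completion into $X$. On $\Omega'$ they tend to zero strongly. Consequently, in each of the four sums, every term with a fixed index $j$ tends to zero.

*Step 2: the terms $R_0$ and $g_2$.* On $\Omega'$ there is a finite random $j_0$ such that $H_j$ occurs for all $j\ge j_0$. For $k\ge j_0$, it follows from (1.3), (5.1), (4.1) and $C\le C_k$ that

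$$\|F'(x)C^{1/2}\|\lesssim t^{-1/2}\qquad\text{for all }x\in B. \tag{8.2}$$

Write $T^*T-A_j^*A_j=T^*(T-A_j)+(T-A_j)^*A_j$ and use $C\le C_j$. The terms with $j\ge j_0$ then contribute to $\|R_0\|_2+\|g_2\|$ at most a constant times

$$\sum_{j=j_0}^k\tau_jt^{-1/2}\alpha_j^{1/2}\varepsilon_j\lesssim\sum_{j=j_0}^kr^{(k-j)/2}\varepsilon_j .$$

This tends to zero because $\varepsilon_j\to0$.

*Step 3: the term $g_1$.* For a fixed integer $J$ put

$$w_t=C(t)^{1/2}\sum_{J\le j\le k}1_{H_j}(T-A_j)^*\Delta_jW .$$

The operator $C(t)\le C_k$ and the event $H_k$ are $\mathcal G_{\sigma_k}$-measurable, and $\Delta_kW$ is independent of $\mathcal G_{\sigma_k}$. For $k\ge J$ this gives

$$\mathbb E_{\mathbb Q}\|w_t\|^2\le\mathbb E_{\mathbb Q}\|w_{\sigma_k}\|^2+\mathbb E_{\mathbb Q}[1_{H_k}\varepsilon_k^2].$$

By induction, $\mathbb E_{\mathbb Q}\|w_t\|^2\le\sum_{j\ge J}\mathbb E_{\mathbb Q}[1_{H_j}\varepsilon_j^2]$. On $\{j_0\le J\}$, the difference $g_1-w_t$ consists of the first $J$ terms and tends to zero. Letting $J\to\infty$ and using Proposition 2, we obtain $g_1\to0$.

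*Step 4: the term $g_3$.* Since $e\to0$, we may restrict attention to the event where $\bar x\in B$ and $\|e\|<\rho$. With $A=F'(\bar x)$, define

$$U=tC^{1/2}(T^*T-A^*A),\qquad U'=\sum_{j\le k}\tau_jC^{1/2}(A^*A-A_j^*A_j).$$

Then $g_3=Ue+U'e$ and $R_0=UC^{1/2}+U'C^{1/2}$.

Given $\mathcal F_t$, we have $e\sim N(0,C)$ and $T=F'(\bar x+e)$. Moreover $T^*T-A^*A=T^*(T-A)+(T-A)^*A$ and $\|TC^{1/2}\|\le2\|AC^{1/2}\|$. On $\{\bar x\in B\}$, Proposition 1 and (3.2) therefore give

$$\mathbb E_{\mathbb Q}\Big[1_{\{\|e\|<\rho\}}\big(\|Ue\|^2+\|UC^{1/2}\|_2^2\big)\,\Big|\,\mathcal F_t\Big]\lesssim K_0^2\,t^2\|AC^{1/2}\|^4\Lambda(C)^2 .$$

By (8.2) the right side tends to zero. The conditional Markov inequality gives $Ue\to0$ and $\|UC^{1/2}\|_2\to0$. Step 2 then shows that $\|U'C^{1/2}\|_2\to0$.

Finally, $U'$ is $\mathcal F_t$-measurable, so $\mathbb E_{\mathbb Q}[\|U'e\|^2\mid\mathcal F_t]=\|U'C^{1/2}\|_2^2$. Hence $U'e\to0$. This proves (8.1). □

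## 9 Proof of Theorem 4

After a translation we may assume $m=0$. We choose successive disjoint finite blocks of indices $\{p_j\}\cup I_j$ on which $s_l\le1$. Let $\delta_j$ be the smallest $s_l$ in the $j$-th block. On that block we use the coordinates

$$\theta=(x,\phi_{p_j})/s_{p_j},\qquad\eta=\big((x,\phi_l)/s_l\big)_{l\in I_j},$$

which are standard normal under $\gamma$. The coefficients of $F(x)$ in the block are $\delta_jf_j(\theta,\eta)$, with $f_j$ given below. The remaining coefficients are those of $x$.

For $\delta=\delta_j$, the $j$-th block is a finite dimensional problem with operator $f_j$ and unit noise. It decouples from the other coordinates in the linearized problem. For large $j$ it also decouples in the iteration, where it starts from the standard normal law.

The $\theta$-marginals of $G_{\rm lin}^{\delta_j}$ and $G^{\delta_j}$ have variance at most one. On the other hand,

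$$\mathbb E\,\Pi^{\delta_j}(|\theta|>R_j)=\Pi(|\theta|>R_j)\to0\qquad\text{whenever }R_j\to\infty .$$

It thus suffices to show that the means of these marginals tend to infinity in absolute value, in probability.

**(i)** Put $b_j=j/s_{p_j}$. Since $\sum_ls_l=\infty$, we can take $I_j$ so large that

$$\epsilon_j:=b_j\Big/\sum_{l\in I_j}s_l\le\min\{b_j^{-8},K_0/2\}.$$

Define

$$f_j(\theta,\eta)=(\theta+q(\eta),\eta),\qquad q(\eta)=\epsilon_j\sum_{l\in I_j}s_l\eta_l^2 .$$

Because $\delta_j\le s_l$ in the block, $F$ is a continuous quadratic polynomial, and it is clearly injective. Let $P_j$ be the orthogonal projection onto the coordinates in $I_j$. Then (1.3) holds on $X$ with

$$Q(x,z)w=w+\sum_j2\epsilon_j\big(P_j(x-z),w\big)\phi_{p_j}.$$

A run that is not abandoned has the same output as for $S=X$, so we take $S=X$. We drop the index $j$ and rescale time to $[0,1]$. The observed paths in the block are

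$$v_t=t\big(\theta^\dagger+q(\eta^\dagger)\big)+W'_t,\qquad V_t=t\eta^\dagger+W_t,$$

with independent standard Brownian motions $W'$ and $W$. The step lengths satisfy $\sum_k\tau_k=1$, and $\sum_k\tau_k^{1/2}\lesssim1$ by (4.1).

Put $\eta^0_t=V_t/(1+t)$. The three quantities

$$q(\eta^\dagger),\qquad\sup_{t\le1}q(\eta_t^0),\qquad\sum_k|\Delta_kv|$$

have expectation $O(b)$; for the second, use Doob's inequality. With probability tending to one they are all at most $b^2$, and we work on this event.

Let $\hat\eta_k$ be the point of linearization in step $k$. This is the current iterate for the method, and $\eta^\dagger$ for the linearized problem. Let $\ell_k$ be the affine tangent of $q$ at $\hat\eta_k$, and let $g_k=\nabla q(\hat\eta_k)$. At a grid time $t$, write the mean of the resulting Gaussian measure as $(\theta,\eta_t^0+w)$. Then $(\theta,w)$ minimizes

$$\theta^2+(1+t)\|w\|^2+\sum_k\tau_k\big(\theta+(g_k,w)\big)^2-2\sum_kc_k\big(\theta+(g_k,w)\big),$$

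where $c_k=\Delta_kv-\tau_k\ell_k(\eta_t^0)$ and the sums run over the steps before $t$.

Put $\Gamma=\sum_k|c_k|$ and $\mu=\max_k\|g_k\|$. If $\mu\le1$, comparison with $(\theta,w)=(0,0)$ gives $|\theta|+\|w\|\le4\Gamma$. The normal equation for $w$ then gives $\|w\|\le5\mu\Gamma$.

We claim that $\|w\|\le1$ at all grid times, once $b\ge180$. Assume this for the earlier times. Since $q^{1/2}$ is a seminorm bounded by $\|\cdot\|$, we have $q(\hat\eta_k)\le4b^2$. Hence

$$\|g_k\|\le2\big(\epsilon\,q(\hat\eta_k)\big)^{1/2}\le4b^{-3},\qquad|\ell_k(\eta_t^0)|\le q(\hat\eta_k)+2\big(q(\hat\eta_k)q(\eta_t^0)\big)^{1/2}\le8b^2 .$$

So $\Gamma\le9b^2$ and $\|w\|\le180/b$, which proves the claim by induction.

At $t=1$, the normal equation for $\theta$ and the convexity inequality $\ell_k\le q$ yield

$$2\theta\ge\sum_kc_k-1\ge\theta^\dagger+W_1'+q(\eta^\dagger)-q(\eta_1^0)-1 .$$

Now $\eta_1^0\sim N(0,I/2)$. Thus $q(\eta^\dagger)$ and $q(\eta_1^0)$ have means $b$ and $b/2$, and variances at most $2\epsilon^2\operatorname{tr}\Sigma$. Therefore $\theta\ge b/5$ with probability tending to one. The corresponding coefficient $s_{p_j}\theta$ of the final iterate is then at least $j/5$. This proves (i).

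**(ii)** Choose $I_j$ so large that $\kappa_j:=|I_j|^{-1/2}\le s_{p_j}/2$, and put

$$f_j(\theta,\eta)=\frac{(\theta,\eta)}{1+\kappa_j\theta}.$$

The functionals $\vartheta_j(x):=\kappa_j(x,\phi_{p_j})/s_{p_j}$ have norm at most $1/2$. On the open convex set $D=\{x:\sup_j|\vartheta_j(x)|<1/2\}$, the operator $F$ is smooth and injective. A direct computation shows that, in the $j$-th block,

$$F(x)-F(z)-F'(z)(x-z)=-\frac{\vartheta_j(x-z)}{1+\vartheta_j(z)}\big(F(x)-F(z)\big).$$

This implies (2.7).

Let $\xi^\dagger=(\theta^\dagger,\eta^\dagger)$ and $a=(1+\kappa_j\theta^\dagger)^{-1}$. The derivative $J=f_j'(\xi^\dagger)$ acts by

$$J(\theta,\eta)=a(\theta,\eta)-a^2\kappa_j\theta\,\xi^\dagger .$$

It leaves invariant the plane spanned by $(1,0)$ and $(0,\eta^\dagger/\|\eta^\dagger\|)$, as well as its orthogonal complement. In this basis of the plane we have, in probability,

$$J\to\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad\kappa_j\xi^\dagger\to\begin{pmatrix}0\\1\end{pmatrix}.$$

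The mean of the linearized posterior is $(I+J^*J)^{-1}J^*(J\xi^\dagger+\zeta)$, and the component of $\zeta$ in the plane is standard normal. Hence the first component $\theta$ of the mean satisfies $\kappa_j\theta\to-1/5$. Since $\kappa_j\to0$, this proves (ii). □

## 10 Examples

*Example 1* Let $\mathcal O\subset\mathbb R^n$, $n\le3$, be a smooth bounded domain, and let $X=Y=L^2(\mathcal O)$. We identify $a$ from the solution $F(a)=u(a)$ of

$$-\Delta u+au=f\ \text{ in }\mathcal O,\qquad u=g\ \text{ on }\partial\mathcal O,$$

where $f\in L^2$ and $g\in H^2$. For $n=1$ this is the test problem of [15].

Let $\mathcal A(a)=-\Delta+a:H^2\cap H_0^1\to L^2$. Let $D$ consist of all $a$ for which $\mathcal A(a)$ is invertible and $u(a)>0$ on $\overline{\mathcal O}$. This set is open. If $f\ge0$ and $g>0$, it contains all bounded $a\ge0$ by the maximum principle. The operator $F$ is injective because $a=(f+\Delta u)/u$.

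As in [10], we have $F'(a)^*w=-u(a)\mathcal A(a)^{-1}w$. Hence $F'(a)=Q(a,b)F'(b)$ with

$$Q(a,b)^*=\mathcal A(b)\,\frac{u(a)}{u(b)}\,\mathcal A(a)^{-1}.$$

Since $H^2$ is a Banach algebra, $Q$ is locally Lipschitz in $(a,b)$, and $Q(a,a)=I$. Thus (A) holds.

For $\Sigma=(I-\Delta)^{-s}$ with Dirichlet or Neumann boundary conditions, Weyl's law gives $s_l\asymp l^{-s/n}$. Theorems 2 and 3 therefore apply for every $s>n$ to the prior $\gamma(\,\cdot\mid D)$. The prior is neither truncated nor rescaled with $\delta$.

*Example 2* Let $\mu$ be a finite measure for which $Y=L^2(\mu)$ is separable. Let $\mathcal K:X\to L^\infty(\mu)$ be bounded, linear and injective, and let $\varphi\in C^2(\mathbb R)$ satisfy $\varphi'>0$. The operator $F(x)=\varphi(\mathcal Kx)$ describes an indirect measurement through a nonlinear sensor. It satisfies (A) on $D=X$, with $Q(x,z)$ the multiplication by $\varphi'(\mathcal Kx)/\varphi'(\mathcal Kz)$.

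Theorems 2 and 3 hold for every prior satisfying (B), however fast the singular values of $\mathcal K$ decay. This includes the exponentially ill-posed case in which $\mathcal K$ is the solution operator of the heat equation on a bounded domain at a positive time.
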